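# Optimal topologies of two-leader multi-agent systems on rings and paths: maximally even sets cannot be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two opposed leaders each link to $k$ of $n$ followers that run the linear consensus protocol, and each tries to pull the average limit state towards itself. Ma, Zheng, Wu and Wang showed that for $k=1$ every pair of strategies on a circulant graph is a Nash equilibrium. We ask what becomes of this tie when $k\ge2$. We solve the game on every ring and every path, for all $k$ and any link gain common to both leaders. On a ring, the optimal strategies are exactly the maximally even sets, also called Euclidean rhythms, and each of them strictly beats every set that is not maximally even. On a path, the optimal strategies are two explicit roundings of the points $(i-\frac12)n/k$, with one more strategy when $k=2$ and $4\mid n$. Hence every connected graph of maximum degree two has an optimal topology for every $k$. For $k=2$ this fails on a circulant graph with 13 nodes and, with unit gain, on a tree of maximum degree three.

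**Key words:** multi-agent systems; zero-sum game; optimal topology; maximally even sets

## 1 Introduction

When a consensus network listens to two leaders with different states, each follower settles somewhere between them. If the leaders choose their own links, the interaction topology is the outcome of a zero-sum game. A pure Nash equilibrium of this game is called an optimal topology. With several links per leader, it is not clear that one exists, even on the simplest networks.

### 1.1 Related works

The game is due to Ma, Zheng, Wu and Wang [1], who built on the containment theorem of [2]. They formulated it for any number $k$ of links and characterized its equilibria for $k=1$. In particular, they proved that all single-link strategies tie on a circulant graph. A variant with competing groups appears in [3]. Grabisch *et al.* [4] studied a single-link game for DeGroot dynamics.

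Rings are also a standard setting for leader selection with a single decision maker. Fitch and Leonard [5] showed that uniformly spaced noise-free leaders are optimal on a noisy ring, and Mackin and Patterson [6] placed one opposed leader to maximize diversity of opinion. Competitive placement on a circle or a line has been studied in Voronoi games [7,8], where a client simply goes to the nearest facility.

Maximally even sets were defined in music theory by Clough and Douthett [9]. They minimize convex repulsive pair energies [10,11,12], and the corresponding sequences are optimal for routing into a queue [13]. These results optimize one fixed objective. In the present game, the objective changes with the rival's strategy (see Remark 1).

### 1.2 Our results

We determine all optimal topologies on rings and paths when the leaders have the same number of links and the same gain. To our knowledge, neither case was known for general $k\ge2$. The contributions are threefold.

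Firstly, the optimal strategies on a ring are exactly the maximally even sets, whatever the gain (Theorem 1). For $k=1$ this is the tie found in [1]. Secondly, we list all optimal strategies on a path (Theorem 2). The optimal topology there is unique if and only if $n/\gcd(n,k)$ is odd. Thirdly, existence does not extend to all circulant graphs or to all trees of maximum degree three (Theorem 3).

The proofs press an arbitrary reply against an ordered family of maximally even sets. This device is borrowed from Aubry–Mather theory [14], where it rests on a lattice inequality for the energy. We use instead a comparison principle for ratios of solutions of the steady-state equation.

Section 2 contains the preliminaries, Section 3 the main results, Section 4 two examples, and Section 5 the conclusion.

**Notation:** Throughout, $n\ge3$, $1\le k\le n$ and $q=\lfloor n/k\rfloor$, and $n'/k'$ is $n/k$ in lowest terms. Intervals consist of integers. We write $\chi_A$ for the multiplicity function of $A$, and $\nabla f(t)=f(t+1)-f(t)$. For sequences, $\le$, $\wedge$ (minimum) and $\vee$ (maximum) act termwise. For $\ell,z\ge0$, let $F_\ell(z)=z/(1+\ell z)$. This function is increasing and 1-Lipschitz in $z$, nonincreasing in $\ell$, and satisfies $F_\ell\circ F_{\ell'}=F_{\ell+\ell'}$.

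## 2 Preliminary

### 2.1 Graph theory

The ring has node set $\mathbb Z/n\mathbb Z$, and the path has node set $[1,n]$. In both, consecutive nodes are adjacent. We identify functions on the ring with $n$-periodic functions on the line $\mathbb Z$. The Laplacian of the graph under discussion is $L$. On a finite connected graph, $L$ plus a nonzero nonnegative diagonal matrix has an entrywise positive inverse.

### 2.2 Maximally even sets

For $\tau\in\mathbb Z$, define the *even sequence* $C^\tau=(c_i^\tau)_{i\in\mathbb Z}$ by
$$c_i^\tau=\lfloor(in'+\tau)/k'\rfloor .$$
Its image in the ring has $k$ elements. These images are the *maximally even sets* [9]. Two sequences *interlace* if $a_i\le c_i\le a_{i+1}$ for all $i$, after a shift of the index of one of them.

**Lemma 1.**

1. The gaps of $C^\tau$ lie in $\{q,q+1\}$, and all equal $q$ if $k\mid n$. Also $c^\tau_{i+k'}=c^\tau_i+n'$.
2. We have $c_i^{\tau-1}=c_i^\tau-1$ for $i$ in one residue class modulo $k'$, and $c_i^{\tau-1}=c_i^\tau$ for all other $i$.
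3. Any two even sequences interlace. As sets, they are translates of each other and are exchanged by a reflection of $\mathbb Z$.

*Proof.* Parts 1 and 2 are immediate. Part 3 follows from $\gcd(n',k')=1$, monotonicity in $\tau$, and the identities $c_i^{\tau+n'}=c_{i+1}^\tau$, $c_i^{\tau+k'}=c_i^\tau+1$ and $-c_{-i}^\tau=c_i^{k'-1-\tau}$. ■

### 2.3 Problem statement

Let the follower graph $G_F$ be undirected and connected. Leaders $l_0$ and $l_1$ have constant states $y_0<y_1$ and choose $k$-element sets $A$ and $B$ of followers. The followers obey
$$\dot z_v=\sum_{v'\sim v}(z_{v'}-z_v)+\kappa\chi_A(v)(y_0-z_v)+\kappa\chi_B(v)(y_1-z_v),$$
where $\kappa>0$ is the link gain. The game $\mathcal G^k(G_F)$ of [1] has $\kappa=1$. For fixed $A$, put
$$H_B=L+\kappa\operatorname{diag}(\chi_A+\chi_B),\qquad x_B=\kappa H_B^{-1}\chi_A,\qquad h_B=H_B^{-1}\mathbf 1 .$$
The states converge to $x_By_0+(\mathbf 1-x_B)y_1$. We call $x_B$ the *weight* of the owner of $A$. The outcome of the game is
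$$u(A,B)=1-\frac1n\sum_vx_B(v)=\frac\kappa n\sum_{b\in B}h_B(b).\tag{1}$$
Leader $l_0$ minimizes $u$, leader $l_1$ maximizes it, and $u(A,B)+u(B,A)=1$.

**Definition 1.** A strategy $A$ is *optimal* if $u(A,B)\le\frac12$ for all $B$. A saddle point $(A,B)$ of $u$ is an *optimal topology*.

At a saddle point, $\frac12=u(A,A)\le u(A,B)\le u(B,B)=\frac12$. So $(A,B)$ is an optimal topology if and only if both $A$ and $B$ are optimal.

On the path we write a strategy as $b_1<\dots<b_k$. On the ring we write it as a nondecreasing sequence with $b_{i+k}=b_i+n$. In proofs, we allow such a sequence to have repeated terms.

## 3 Main results

### 3.1 Problem reformulation

We first reduce the game to inequalities on a single edge.

**Property 1.** For any $A$, $B$ and $B'$,
$$n\big(u(A,B')-u(A,B)\big)=\kappa\sum_v h_B(v)\,x_{B'}(v)\big(\chi_{B'}(v)-\chi_B(v)\big).\tag{2}$$

*Proof.* Since $H_Bx_B=H_{B'}x_{B'}$, the left side equals $h_B^TH_B(x_B-x_{B'})=h_B^T(H_{B'}-H_B)x_{B'}$. ■

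Consider an operator $H=L+\kappa\operatorname{diag}(\chi)$ on the path or on $\mathbb Z$. Here $\chi\ge0$ is bounded and integer valued, with support $T\neq\emptyset$. On $\mathbb Z$ we assume that $T$ contains an even sequence. Define $\alpha\ge0$ and $\psi>0$ by
$$\alpha(t)=\kappa\chi(t)+F_1(\alpha(t+1)),\qquad \psi(t-1)=(1+\alpha(t))\psi(t).$$
On the path, take $\alpha(n+1)=0$ and $\psi(n)=1$. On $\mathbb Z$, let $\alpha$ be the increasing limit of the solutions started from $0$ farther and farther to the right.

Then $\psi$ is nonincreasing and convex, and $H\psi=0$ except at node $1$ of the path. Moreover,
$$\psi(t)\ge\big(1+(t'-t)\alpha(t')\big)\psi(t')\quad(t\le t'),\qquad \alpha(t)\ge F_\ell(\kappa)\ \text{ if }T\cap[t,t+\ell]\ne\emptyset.\tag{3}$$
Let $\gamma$ be the positive solution of $\gamma=\kappa+F_{q+1}(\gamma)$. On $\mathbb Z$, the gaps of $T$ are at most $q+1$, so $\inf_T\alpha\ge\kappa+F_{q+1}(\inf_T\alpha)$. As $z-F_{q+1}(z)$ is strictly increasing, it follows that
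$$\alpha\ge\gamma\ \text{ on }T,\qquad \alpha\ge F_q(\gamma)\ \text{ on }\mathbb Z.\tag{4}$$
In particular, $\psi$ decays exponentially on $\mathbb Z$. Define the nondecreasing function $\phi$ in the same way with left and right exchanged, with $\phi(1)=1$ on the path.

Fix an edge $(s-1,s)$. For bounded $f$, summation by parts gives
$$\begin{aligned}P(f)&:=\sum_{t\ge s}\psi(t)Hf(t)=\psi(s-1)f(s)-\psi(s)f(s-1),\\ Q(f)&:=\sum_{t<s}\phi(t)Hf(t)=\phi(s)f(s-1)-\phi(s-1)f(s).\end{aligned}$$
With $W=\psi(s-1)\phi(s)-\psi(s)\phi(s-1)>0$, we obtain
$$Wf=P(f)\phi+Q(f)\psi\quad\text{on }\{s-1,s\}.\tag{5}$$

**Lemma 2.** Let $f$ and $g$ be positive and bounded, with $Hg\ge0$ and $P(f-g)\ge0\ge Q(f-g)$. Then
$$\frac{g(s-1)}{g(s)}\ge \frac{f(s-1)}{f(s)}.$$
The inequality is strict if $Hg=\mathbf 1$ and $P(f-g)$, $Q(f-g)$ are not both zero.

*Proof.* By (5),
$$W\big(f(s)g(s-1)-f(s-1)g(s)\big)=P(f-g)Q(g)-P(g)Q(f-g).$$
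Both $P(g)$ and $Q(g)$ are nonnegative, and they are positive if $Hg=\mathbf 1$. ■

Now let $G_F$ be the ring or the path, and let $A$ be an even sequence. Write $h^\tau,x^\tau$ for the periodic functions of the pair $(A,C^\tau)$ *on the ring*. For a strategy $B$ on $G_F$, put $B_\tau=B\wedge C^\tau$. On the path we use only the indices $1,\dots,k$, and only those $A$ and $\tau$ for which the resulting strategies lie in $[1,n]$.

In the step from $B_\tau$ to $B_{\tau-1}$, link $i$ moves exactly when $b_i\ge c_i^\tau>c_i^{\tau-1}$. It then moves from $s=c_i^\tau$ to $s-1$. Since $B$ is nondecreasing and even sequences are strictly increasing, both $(D,C)=(B_\tau,C^\tau)$ and $(D,C)=(B_{\tau-1},C^{\tau-1})$ satisfy
$$D\le C,\qquad d_j\ge s\iff c_j\ge s\quad\text{for every index }j.\tag{6}$$

**Lemma 3.** Suppose that at every node $s$ from which a link moves,
$$\frac{h_{B_\tau}(s-1)}{h_{B_\tau}(s)}\ge\frac{h^\tau(s-1)}{h^\tau(s)},\qquad \frac{x_{B_{\tau-1}}(s-1)}{x_{B_{\tau-1}}(s)}\ge\frac{x^{\tau-1}(s-1)}{x^{\tau-1}(s)}.\tag{7}$$
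Then $u(A,B_{\tau-1})\ge u(A,B_\tau)$. This is strict if one of the inequalities (7) is strict at some such $s$.

*Proof.* On the ring, a reflection exchanges any two even sequences, so $u(A,C^\tau)=u(A,C^{\tau-1})=\frac12$. Apply (2) to these two replies. The moved links are congruent modulo $n'$, and $h^\tau,x^{\tau-1}$ have period $n'$. All moved links therefore contribute equally to a sum that vanishes. Hence
$$h^\tau(s-1)x^{\tau-1}(s-1)=h^\tau(s)x^{\tau-1}(s)\quad\text{whenever }s=c_i^\tau>c_i^{\tau-1}.\tag{8}$$
Multiply the two inequalities (7), use (8), and apply (2) on $G_F$ with $B_\tau$ and $B_{\tau-1}$. ■

### 3.2 Rings

Let $A$ and $C$ be interlacing periodic sequences, and let $x,h$ be the functions of the pair $(A,C)$. Merge them into a nondecreasing sequence $(p_j)$ whose even terms come from $A$ and whose odd terms come from $C$. Call $[p_j,p_{j+1}]$ a *segment*, and let $\ell_j=p_{j+1}-p_j\ge0$. Every segment has an $A$-end and a $C$-end.

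The function $x$ is affine on each segment, and its slopes $\xi_j$ satisfy
$$\xi_j-\xi_{j-1}=\kappa x(p_j)\ \ (j\text{ odd}),\qquad \xi_j-\xi_{j-1}=\kappa(x(p_j)-1)\ \ (j\text{ even}).$$
We use these relations to define $\xi_j$ when $\ell_j=0$.

**Lemma 4.** We have $\xi_j\ge0$ for odd $j$ and $\xi_j\le0$ for even $j$. Thus the minimum of $x$ on a segment is attained at its $C$-end. Moreover, $|\xi_j|$ is at most $\kappa$ times this minimum, and strictly less if $\ell_j\ge1$.

*Proof.* Put $\zeta_j=\xi_j$ for odd $j$ and $\zeta_j=\xi_j+\kappa/2$ for even $j$. Using $x(p_{j+1})-x(p_j)=\ell_j\xi_j$, we get
$$(2+\kappa\ell_j)\zeta_j-\zeta_{j-1}-\zeta_{j+1}=\begin{cases}0,&j\text{ odd},\\ \kappa^2\ell_j/2,&j\text{ even}.\end{cases}$$
The matrix of this periodic system has a positive inverse. So the odd slopes are nonnegative, and they are positive if some even segment has positive length. Exchanging the leaders gives the corresponding statement for the even slopes. Finally, $\kappa x(p_j)=|\xi_j|+|\xi_{j-1}|$ for odd $j$. ■

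Put $w_j=\kappa h(p_j)$. The equation for $h$ gives numbers $\sigma_j$ such that
$$\nabla h(t)=\sigma_j+\tfrac12(p_j+p_{j+1}-1)-t\qquad(p_j\le t<p_{j+1}),\tag{9}$$
$$w_{j+1}-w_j=\kappa\ell_j\sigma_j,\qquad \sigma_j-\sigma_{j-1}=w_j-\tfrac12(\ell_{j-1}+\ell_j).\tag{10}$$
The last relation defines $\sigma_j$ when $\ell_j=0$. Thus $h$ is concave on each segment, with chord slope $\sigma_j$.

**Lemma 5.** If $A$ and $C$ are even sequences, then $\kappa h\ge q/2$ everywhere, and
$$\kappa\sigma_j\le2\gamma\,(w_j-q/2),\qquad \kappa\sigma_j\le\tfrac12F_{\ell_j}(\gamma).$$
If also $k\mid n$, then $w_j=q/2$ for all $j$.

*Proof.* Each $\ell_{j-1}+\ell_j$ is a gap of $A$ or of $C$. Take a node where $w_j$ is smallest, and sum the second relation of (10) over the one or two indices at that node. The left side is nonnegative, so $w_j\ge q/2$. Similarly, $w_j$ is at most half the largest gap. Concavity now gives the first and last assertions.

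Let $J_j=\kappa\sigma_j$ and $\omega_j=w_j-q/2+\varepsilon$, where $\varepsilon>0$. By (10),
$$\omega_{j+1}=\omega_j+\ell_jJ_j,\qquad J_j\le J_{j-1}+\kappa\omega_j.$$
Hence $\beta_j=\max(J_j,0)/\omega_j$ satisfies $\beta_j\le\kappa+F_{\ell_{j-1}}(\beta_{j-1})$. Applying this twice to $M=\max_j\beta_j$ gives
$$M\le2\kappa+F_q(M)=2\kappa+2F_{2q}(M/2)\le2\kappa+2F_{q+1}(M/2).$$
So $M\le2\gamma$. Letting $\varepsilon\to0$ gives $J_j\le2\gamma(w_j-q/2)$.

The same argument, with the index reversed and $(q+1)/2-w_j$ in place of $w_j-q/2$, gives $J_j\le2\gamma((q+1)/2-w_{j+1})$. Adding the two bounds yields $J_j\le\gamma(\frac12-\ell_jJ_j)$, which is the second inequality. ■

**Lemma 6.** Let $A$ and $C$ be even sequences and $f\in\{x,h\}$. Let $H$ act on $\mathbb Z$, with $T\supseteq A$. Then, on the set $T\cup C$, the product $\psi f$ is nonincreasing and $\phi f$ is nondecreasing. For $c\in C$ and $t\in T\cup C$, we also have
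$$(\psi h)(t)>(\psi h)(c)\ \text{ if }t<c,\qquad (\phi h)(t)>(\phi h)(c)\ \text{ if }t>c.$$

*Proof.* By reflection it suffices to treat $\psi$. Let $t<t'$ be consecutive points of $T\cup C$. They lie in one segment, say the $j$th.

Let $f=x$. If $t'\in T$, Lemma 4 gives $x(t')\le(1+(t'-t)\kappa)x(t)$, and (3) applies. Otherwise $t'$ is the $C$-end of the segment, so $x(t')\le x(t)$.

Let $f=h$ and $t'\in T$. By (9) and Lemma 5, on this segment
$$\kappa\nabla h\le\tfrac12\big(F_{\ell_j}(\gamma)+\kappa(\ell_j-1)\big)\le\tfrac12q\gamma\le\gamma\kappa h(t).$$
For $\ell_j\le q$, the middle inequality holds because $F_{\ell_j}(\gamma)\le\gamma$ and $\kappa\le\gamma$. For $\ell_j=q+1$, it holds because $F_{q+1}(\gamma)+\kappa=\gamma$. Thus $h(t')\le(1+(t'-t)\gamma)h(t)$, and (3) and (4) apply.

Finally, let $f=h$ and $t'\in C$, so that $t'=p_{j+1}$. If $\sigma_j\le0$, then $h(t')\le h(t)$, while $\psi(t')<\psi(t)$. If $\sigma_j>0$, then $\kappa h(t)\ge w_j>q/2$ by Lemma 5, and concavity gives
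$$h(t')-h(t)\le(t'-t)\sigma_j\le(t'-t)\frac{F_1(\gamma)}{2\kappa}\le(t'-t)\frac{qF_q(\gamma)}{2\kappa}<(t'-t)F_q(\gamma)h(t).$$
By (3) and (4), $(\psi h)(t')<(\psi h)(t)$. ■

**Theorem 1.** Let $G_F$ be a ring, let $\kappa>0$, and let $A$ be maximally even. Then $u(A,B)\le\frac12$ for every $B$, even if $B$ may repeat followers. Equality holds if and only if $B$ is maximally even. Consequently, $(A,B)$ is an optimal topology if and only if both sets are maximally even.

*Proof.* We verify (7). Let $(D,C)$ be either pair in (6). In the first case put $f=h^\tau$ and $g=h_D$. In the second put $f=x^{\tau-1}$ and $g=x_D$. Regard $H=H_D$ as an operator on $\mathbb Z$. Then $Hg\ge0$ and $H(f-g)=\kappa(\chi_D-\chi_C)f$. By (6) and Lemma 6,
$$\begin{aligned}P(f-g)&=\kappa\sum_{d_i\ge s}\big[(\psi f)(d_i)-(\psi f)(c_i)\big]\ge0,\\ Q(f-g)&=\kappa\sum_{d_i<s}\big[(\phi f)(d_i)-(\phi f)(c_i)\big]\le0.\end{aligned}$$
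Lemma 2 gives (7), so $u(A,B_{\tau-1})\ge u(A,B_\tau)$ for every $\tau$. For large $\tau$ we have $B_\tau=B$, and for very negative $\tau$ we have $B_\tau=C^\tau$. Hence $u(A,B)\le\frac12$.

Maximally even replies tie with $A$ by Lemma 1. Suppose that $B$ is not maximally even, and take the largest $\tau$ with $B_{\tau-1}\ne B$. Then $B=B_\tau\le C^\tau$ and $B\ne C^\tau$. By periodicity, $s\le b_i<c_i^\tau$ for some $i$. Lemma 6 gives $P(f-g)>0$ for $f=h^\tau$, so this step is strict. ■

**Corollary 1.** On a ring there are exactly $(n')^2$ optimal topologies. Every optimal mixed strategy is supported on maximally even sets.

*Proof.* A maximally even set has $n'$ distinct rotations. Any mixture that gives positive probability to another set loses against each of them. ■

**Remark 1.** On any follower graph, let $\mathcal Q(f)=\kappa f^TH_B^{-1}f$. Since $\kappa H_B^{-1}(\chi_A+\chi_B)=\mathbf 1$, we have
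$$4k\big(u(A,B)-\tfrac12\big)=\mathcal Q\big(\chi_A-\tfrac kn\mathbf 1\big)-\mathcal Q\big(\chi_B-\tfrac kn\mathbf 1\big).$$
So the set with lower energy wins. However, $\mathcal Q$ depends on both sets and is in general not rotation invariant on the ring. The energy-minimization results [10,11,12] therefore do not apply to it.

### 3.3 Paths

For $i\in\mathbb Z$, define
$$a_i^-=\left\lceil\big(i-\tfrac12\big)\tfrac nk\right\rceil,\qquad a_i^+=\left\lfloor\big(i-\tfrac12\big)\tfrac nk\right\rfloor+1 .$$
These are the even sequences $A^\pm=C^{\tau^\pm}$, where $\tau^-=k'-1-\lfloor n'/2\rfloor$ and $\tau^+=k'-\lceil n'/2\rceil$. They coincide if $n'$ is odd, and $\tau^+=\tau^-+1$ otherwise. Their terms in $[1,n]$ are those with indices $1,\dots,k$, and we also write $A^\pm$ for these strategies. Each of the reflections $t\mapsto1-t$ and $t\mapsto n+1-t$ exchanges $A^-$ and $A^+$.

The bounds (4) are not available near the ends of a path. We therefore use Theorem 1 to sharpen the estimates for $h$.

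**Lemma 7.** Let $A$ and $C$ be even sequences and $f\in\{x,h\}$.

1. On every edge of a segment, $|\nabla f|$ is less than $\kappa$ times the minimum of $f$ on that segment.
2. Let $t$ lie in a segment with $C$-end $c$, and let $\ell'$ be the length of the other segment at $c$. Then $f(c)\le\big(1+|c-t|F_{\ell'}(\kappa)\big)f(t)$.

*Proof.* For $f=x$ both claims follow from Lemma 4. For $f=h$, regard $(A,C)$ as a pair with $2k$ links each on a ring of $2n$ nodes. Move the link at $p_j$ to a node $t\in[p_{j-1},p_{j+1}]$. The new pair still interlaces. Let $y$ be the new weight of the leader who did not move. By Theorem 1 the move does not help the mover, so (2) gives
$$h(t)y(t)\le h(p_j)y(p_j).\tag{11}$$

For part 1, we may assume by reflection that $\sigma_j\ge0$. By (9), both the maximum of $|\nabla h|$ and the minimum of $h$ on the segment occur at $p_j$. Take $t=p_j+1$. Lemma 4 gives $y(p_j)<(1+\kappa)y(t)$, so $\nabla h(p_j)<\kappa h(p_j)$ by (11).

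For part 2, we may assume that the segment is $[a,c]=[p_j,p_{j+1}]$, with $\ell_j\ge1$ and $\sigma_j>0$. Move the link at $a$ to $c$. Let $-\xi$ and $-\xi'$ be the slopes of $y$ on $[p_{j-1},c]$ and $[c,p_{j+2}]$. Then
$$\xi-\xi'=\kappa(2y(c)-1).$$
Lemma 4, applied to $1-y$ and to $y$, gives $0\le\xi\le\kappa(1-y(p_{j-1}))$ and $0\le\xi'\le\kappa y(p_{j+2})$. The upper bounds can be rewritten as
$$\xi\le(1-y(c))F_{\ell_{j-1}+\ell_j}(\kappa),\qquad \xi'\le y(c)F_{\ell'}(\kappa).$$
Note that $\ell'\le q\le\ell_{j-1}+\ell_j$. If $y(c)\ge\frac12$, the first bound gives $\xi\le y(c)F_{\ell'}(\kappa)$. Otherwise $\xi\le\xi'$, and the second bound gives the same conclusion.

Since $y(a)=y(c)+\ell_j\xi$, inequality (11) yields $\sigma_j\le h(a)F_{\ell'}(\kappa)$. By concavity, $h(c)-h(t)\le(c-t)\sigma_j$ and $h(a)\le h(t)$. Part 2 follows. ■

**Lemma 8.** Let $A\in\{A^-,A^+\}$, and let $C\ge A^+$ be an even sequence with $c_0\le0$. Let $f\in\{x,h\}$ and $\delta=\nabla f(0)$. Then
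$$\delta\ge\kappa\big(f(c_0)-f(t)\big)\qquad(a_0\le t\le c_0).$$
In particular, $\delta\ge0$. If $f=h$ and $C\ne A^+$, then $\delta>0$.

*Proof.* Even sequences are totally ordered and $c_0<a_1$, so $a_i\le c_i\le a_{i+1}$ for all $i$. The case $f=x$ follows from Lemma 4.

Let $f=h$, and first let $a_0^+\le t\le c_0$. Let $\bar A$ be the mirror image of $A$ among $A^\pm$, and let $g$ be the function $h$ of the pair $(A,\bar A)$. By symmetry, $\nabla g(0)=0$. Obtain $D$ from $C$ by replacing the single term $c_0$ with $t$, so that $D\ge\bar A$. On $\mathbb Z$, take $H=L+\kappa\operatorname{diag}(\chi_A+\chi_D)$ and $s=1$. Then
$$H(h-g)=\kappa(\chi_D-\chi_C)h+\kappa(\chi_{\bar A}-\chi_D)g .$$
Lemma 6 for the pair $(A,\bar A)$ gives
$$P(h-g)\ge0,\qquad Q(h-g)\le\kappa\big[(\phi h)(t)-(\phi h)(c_0)\big].$$
The second inequality is strict if $t=c_0$ and $C\ne A^+$. By (5),
$$W\delta\ge\kappa\,|\nabla\psi(0)|\,\big[(\phi h)(c_0)-(\phi h)(t)\big],$$
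with the same strictness.

The set $T$ has no point in $[t+1,0]$. So $\phi$ and $\psi$ are affine on $[t,1]$, and $|\nabla\psi(0)|\,\phi=W-\nabla\phi(0)\,\psi$ there. Therefore
$$W\delta\ge\kappa W\big(h(c_0)-h(t)\big)+\kappa\nabla\phi(0)\big[(\psi h)(t)-(\psi h)(c_0)\big].$$
The last bracket is nonnegative by Lemma 6 for the pair $(A,C)$.

The remaining possibility is $t=a_0<a_0^+$. Then $n/(2k)$ is an integer, so $h(a_0)=h(c_0)$ by Lemma 5. The claim reduces to $\delta\ge0$, which is the case $t=c_0$. ■

**Theorem 2.** Let $G_F$ be a path and let $\kappa>0$. The strategies $A^-$ and $A^+$ are optimal. If $k=2$ and $4\mid n$, then $\{n/4+1,\,3n/4\}$ is also optimal. There are no other optimal strategies.

*Proof.* Fix $A=C^{\tau_A}\in\{A^-,A^+\}$ and a strategy $B$.

*Step 1. The inequalities (7) hold for $\tau>\tau_A$, and the first is strict for $\tau>\tau^+$.*

Choose $D,C,f,g$ as in the proof of Theorem 1, but compute $g$ and $H=H_D$ on the path. Either $C\ge A^+$, or else $C=A$ and $f=x^{\tau_A}\equiv\frac12$. Put $\delta=\nabla f(0)=\nabla f(n)$. Restricting $f$ to the path gives
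$$H(f-g)=\kappa(\chi_D-\chi_C)f+\delta\,(\chi_{\{n\}}-\chi_{\{1\}}).$$
Let $m$ be the number of indices $i\le0$ with $c_i\ge1$. The points of $C$ in the path are $c_{1-m},\dots,c_{k-m}$. The moving link has an index in $[1,k]$, so $m<k$ and $c_0<s$. By (6),
$$P(f-g)=\delta+\kappa\sum_{i\le k-m,\ d_i\ge s}\big[(\psi f)(d_i)-(\psi f)(c_i)\big]+\kappa\sum_{k-m<i\le k}(\psi f)(d_i),\tag{12}$$
$$-Q(f-g)=\delta+\kappa\sum_{d_i<s}\big[(\phi f)(c_i)-(\phi f)(d_i)\big]+\kappa\sum_{-m<i\le0}(\phi f)(c_i).\tag{13}$$

Let $t^*=\max T$, so that $\psi=1$ on $[t^*,n]$. We claim that $\psi f$ is nonincreasing on $(T\cup C)\cap[1,t^*]$. Consecutive points $t<t'$ of this set lie in one segment of $(A,C)$. If $t'\in T$, use Lemma 7(1) and (3). Otherwise $t'$ is the $C$-end of the segment. The next segment then contains a point of $T$, namely its $A$-end or $t^*$, so Lemma 7(2) and (3) apply.

Likewise, $\phi f$ is nondecreasing on $(T\cup C)\cap[\min T,n]$. Thus every bracket in (13) is nonnegative, and so is every bracket in (12) with $c_i\le t^*$.

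Let $\hat C$ be the even sequence $\hat c_i=c_{i-m}$, so that $\hat c_0\le0<\hat c_1$. There are two cases.

*Case (a): $\hat C\ge A^+$, or $f\equiv\frac12$ and $C=A$.* The inequality of Lemma 8 holds for $\hat C$, trivially so in the second alternative. Hence $\delta\ge0$ and (13) is nonnegative. If $f=h^\tau$ and $\tau>\tau^+$, then $m\ge1$ or $\delta>0$, so (13) is positive.

Since $\hat c_{k-1}\le a_k\le t^*$, only $\hat c_k$ can exceed $t^*$ in (12). If it does, its bracket is at least $f(t^*)-f(\hat c_k)$. By Lemma 8 and periodicity, this is at least $-\delta/\kappa$. So (12) is nonnegative.

*Case (b): otherwise.* Now $m\ge1$ and $\hat C\le A$. The interval $[a_0,\hat c_1]$ is a segment containing the edge $(0,1)$, and its translate by $n$ contains $t^*$. Lemma 7(1) gives $|\delta|<\kappa f(\hat c_1)$ and $|\delta|<\kappa f(t^*)$. All brackets are nonnegative, because $\hat c_k\le a_k\le t^*$. Therefore
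$$-Q(f-g)\ge\delta+\kappa f(\hat c_1)>0,\qquad P(f-g)\ge\delta+\kappa(\psi f)(d_k)\ge\delta+\kappa f(t^*)>0 .$$

In both cases Lemma 2 completes Step 1.

*Step 2. The strategies $A^\pm$ are optimal.*

By Lemma 3, $u(A,B)\le u(A,B\wedge A)$, strictly unless $B\le A^+$. This holds for both choices of $A$. Reflecting the path therefore gives $u(A,B)\le u(A,B\vee A)$, strictly unless $B\ge A^-$. Combining the two inequalities,
$$u(A,B)\le u(A,B\wedge A)\le u\big(A,(B\wedge A)\vee A\big)=u(A,A)=\tfrac12 .$$
The same holds with $\wedge$ and $\vee$ exchanged. Hence $u(A,B)<\frac12$ unless $A^-\le B\le A^+$.

*Step 3. There is at most one other candidate.*

Let $B\ne A^\pm$ be optimal. It ties with both $A^-$ and $A^+$, so $A^-\le B\le A^+$. Among the indices with $a_i^-<a_i^+$, call $i$ *low* if $b_i=a_i^-$ and *high* if $b_i=a_i^+$. Both kinds occur.

Take $A=A^-$, $\tau=\tau^+$ and $f=h^\tau$ in Step 1. Here $m=0$, and $\delta=0$ by symmetry, so all brackets in (12) and (13) are nonnegative. For a low index $i$, equation (8) gives $f(b_i)=f(c_i)$, because $x^{\tau-1}\equiv\frac12$.

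If this index occurs in (13), its bracket is positive, since $b_i\in T$ implies $\phi(c_i)>\phi(b_i)$. If it occurs in (12) and $i<k$, its bracket is also positive, since $a_{i+1}\in T\cap[c_i,n]$ implies $\psi(b_i)>\psi(c_i)$. A positive bracket would give $u(A^-,B)<\frac12$. So $k$ is the only low index and, by reflection, $1$ is the only high index.

Now $a_1^-<a_1^+$ means that $n/(2k)$ is an integer, and then every index is low or high. Thus $k=2$, $4\mid n$ and $B=\{a_1^+,a_2^-\}=\{n/4+1,3n/4\}$.

*Step 4. This candidate is optimal.*

Let $n=4r$ and $A=\{r+1,3r\}$. For a reply $B$, list the four links as $p_1\le\dots\le p_4$, and define $\ell_j$ and $w_j=\kappa h_B(p_j)$ as before. By (1), we must show that the links of $A$ carry a total $w$ of at least $2r$. Put
$$\mu_j=w_1+\dots+w_j-jr,\qquad \nu_j=\tfrac12(p_j+p_{j+1}-1)-jr,\qquad \theta_j=\frac{\kappa\ell_j}{2+\kappa\ell_j}.$$
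Then $\mu_0=\mu_4=0$, and $\nabla h_B(t)=w_1+\dots+w_j-t$ for $p_j\le t<p_{j+1}$. Summing over each segment gives
$$\mu_j=\theta_j\nu_j+(1-\theta_j)\tfrac12(\mu_{j-1}+\mu_{j+1}),\qquad j=1,2,3.$$
In particular, every $\mu_j$ lies in the convex hull of $0,\nu_1,\nu_2,\nu_3$. We list a link of $B$ located at $r+1$ or $3r$ on the inner side of the link of $A$ there. Up to reflection, four orders occur.

- *Order $abba$.* Here $2\nu=(1+\ell_1,\ \ell_1-\ell_3,\ -1-\ell_3)$. So $\nu_3\le\mu_2/2\le\nu_1$ and $\mu_3\le\mu_2/2\le\mu_1$. Hence $w_1+w_4=2r+\mu_1-\mu_3\ge2r$.
- *Order $baab$, with $\ell_1,\ell_3\ge1$.* Here $2\nu=(1-\ell_1,\ 0,\ \ell_3-1)$. So $\mu_1\le\mu_2/2\le\mu_3$, and $w_2+w_3=2r+\mu_3-\mu_1\ge2r$.
- *Order $aabb$.* All $\nu_j$ are nonnegative, so $w_1+w_2=2r+\mu_2\ge2r$.
- *Order $abab$, with $\ell_3\ge1$.* Here $2\nu=(1+\ell_1,\ \ell_1,\ \ell_3-1)$, so $\mu_2\ge0$. We have $w_1+w_3=2r+E$, where
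$$E=\mu_1-\mu_2+\mu_3=\mu_2+\kappa\ell_2(\mu_2-\nu_2)=\theta_1\big(\nu_1-\tfrac{\mu_2}2\big)+\theta_3\big(\nu_3-\tfrac{\mu_2}2\big).$$
If $\mu_2\ge\nu_2$, the middle expression is nonnegative. Otherwise $E\ge\theta_1\ell_1/4+\theta_3(\nu_3-\ell_1/4)$. This is nonnegative, because $\nu_3\ge\ell_1/2$ when $\ell_3>\ell_1$, and $\theta_3\le\theta_1$ when $\ell_3\le\ell_1$. ■

**Corollary 2.** If $G_F$ is connected and has maximum degree two, an optimal topology exists for all $k$ and $\kappa$. On a path it is unique if and only if $n/\gcd(n,k)$ is odd, and in that case all followers converge to $(y_0+y_1)/2$.

### 3.4 Graphs without an optimal topology

**Theorem 3.** Let $k=2$. No optimal topology exists in either of the following cases.

1. $G_F$ is the circulant graph on $\mathbb Z/13\mathbb Z$ with differences $\pm1,\pm3,\pm4$, and $\kappa>0$.
2. $G_F$ is the tree with edges $01,12,03,34,05,56$, and $\kappa=1$.

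*Proof.* (1) This is the Paley graph of order 13, whose differences are the nonzero squares. Its adjacency matrix $\Gamma$ satisfies $\Gamma^2+\Gamma=3(I+\mathbf 1\mathbf 1^T)$. Hence $(\Gamma+7I)L=39I-3\cdot\mathbf 1\mathbf 1^T$.

Take disjoint sets $A$ and $B$, and put $w=\kappa(\chi_A+\chi_B)h_B$. Multiplying $Lh_B=\mathbf 1-w$ by $\Gamma+7I$ shows that $39h_B+7w+\Gamma w$ is a positive constant vector. After a positive rescaling of $w$,
$$w+\epsilon\Gamma w=1\ \text{ on }A\cup B,\qquad \epsilon=(7+39/\kappa)^{-1}.$$
By (1), $B$ wins if the sum of $w$ over $B$ exceeds its sum over $A$.

Translations and multiplications by squares are automorphisms, so we may assume that $A=\{0,1\}$ or $A=\{0,2\}$. Against $\{0,1\}$, take $B=\{6,8\}$. The only edge among these four nodes is $01$, so the sums over $B$ and $A$ are $2$ and $2/(1+\epsilon)$. Against $\{0,2\}$, take $B=\{4,9\}$. The only edges are $04$ and $09$, which gives
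$$w(2)=1,\qquad w(0)=\frac{1-2\epsilon}{1-2\epsilon^2},\qquad w(4)=w(9)=\frac{1-\epsilon}{1-2\epsilon^2}.$$
The difference of the two sums is $2\epsilon^2/(1-2\epsilon^2)>0$.

(2) Up to symmetry there are six strategies. The table gives a winning reply to each. Every row can be checked by substitution in $H_Bh_B=\mathbf 1$ and (1).

| $A$ | $B$ | $(h_B(0),\dots,h_B(6))$ | $u(A,B)$ |
|---|---|---|---|
| $\{0,1\}$ | $\{3,5\}$ | $(8,9,14,9,14,9,14)/5$ | $18/35$ |
| $\{0,2\}$ | $\{3,5\}$ | $(12,15,11,13,20,13,20)/7$ | $26/49$ |
| $\{1,2\}$ | $\{3,5\}$ | $(18,12,10,17,25,17,25)/8$ | $17/28$ |
| $\{1,3\}$ | $\{0,1\}$ | $(28,18,31,27,40,54,67)/13$ | $46/91$ |
| $\{1,4\}$ | $\{0,1\}$ | $(21,13,22,23,16,39,48)/9$ | $34/63$ |
| $\{2,4\}$ | $\{0,2\}$ | $(36,32,15,37,25,62,75)/13$ | $51/91$ |

All six outcomes exceed $\frac12$. ■

## 4 Numerical examples

The values below are exact solutions of the steady-state equations with $\kappa=1$.

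**Example 1.** On the ring with $n=5$ and $k=2$, the maximally even sets are the five rotations of $A=\{0,2\}$, and they tie with each other. Up to the reflection that fixes $A$, the other replies are $\{3,4\}$, $\{0,1\}$ and $\{2,3\}$. Their outcomes are $7/15$, $117/250$ and $64/135$. All three are below $\frac12$, as Theorem 1 asserts.

**Example 2.** On the path with $n=6$ and $k=3$, Theorem 2 gives $A^-=\{1,3,5\}$ and $A^+=\{2,4,6\}$. The set $B=\{2,3,5\}$ rounds the same three points, but not all in the same direction. It satisfies $u(A^+,B)=\frac12$ and $u(A^-,B)=112/225$. So it ties with one optimal strategy and loses to the other.

## 5 Conclusion

We found all optimal topologies of the two-leader game on rings and paths, for equal budgets and a common gain. The optimal strategies do not depend on the gain. On rings, the single-link tie of [1] is the first case of a general rule: the maximally even sets tie with each other and beat all other sets. Neither circulant symmetry nor a tree structure guarantees an equilibrium when each leader has two links. Two questions remain open here: which other circulant graphs have an optimal topology for every $k$, and whether random rotations of maximally even sets are optimal on a ring when the budgets differ.

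## References

[1] J. Ma, Y. Zheng, B. Wu, L. Wang, Optimal topology of multi-agent systems with two leaders: a zero-sum game perspective, arXiv:1410.7026.

[2] H. Liu, G. Xie, L. Wang, Necessary and sufficient conditions for containment control of networked multi-agent systems, *Automatica* 48 (2012).

[3] J. Ma, Y. Zheng, L. Wang, Nash equilibrium topology of multi-agent systems with competitive groups, *IEEE Trans. Ind. Electron.* 64 (2017).

[4] M. Grabisch, A. Mandel, A. Rusinowska, E. Tanimura, Strategic influence in social networks, *Math. Oper. Res.* 43 (2018).

[5] K. Fitch, N. E. Leonard, Joint centrality distinguishes optimal leaders in noisy networks, arXiv:1407.1569.

[6] E. Mackin, S. Patterson, Maximizing diversity of opinion in social networks, arXiv:1811.03706.

[7] H.-K. Ahn, S.-W. Cheng, O. Cheong, M. Golin, R. van Oostrum, Competitive facility location: the Voronoi game, *Theoret. Comput. Sci.* 310 (2004).

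[8] T. Maharaj, The facility advantage in the one-round discrete Voronoi game on a line, arXiv:2609.24936.

[9] J. Clough, J. Douthett, Maximally even sets, *J. Music Theory* 35 (1991).

[10] J. Hubbard, Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts, *Phys. Rev. B* 17 (1978).

[11] J. Douthett, R. Krantz, Maximally even sets and configurations: common threads in mathematics, physics, and music, *J. Comb. Optim.* 14 (2007).

[12] N. Bushaw, B. Cody, C. Leffler, Sets of vertices with extremal energy, arXiv:2407.18785.

[13] B. Hajek, Extremal splittings of point processes, *Math. Oper. Res.* 10 (1985).

[14] S. Aubry, P. Y. Le Daeron, The discrete Frenkel–Kontorova model and its extensions I, *Physica D* 8 (1983).
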